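# Power-law extinction and late outbreaks in a stochastic SAIRS epidemic model with two saturated incidences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extinction theorems for stochastic epidemic models usually state that almost every path loses the infection exponentially fast. This paper determines how far such a theorem can be strengthened for the SAIRS model of Zhang et al. (2024). Suppose that the susceptible class carries noise of intensity $\sigma_1>0$ and that the invasion exponent is negative, as it is under their extinction criterion. Put $\nu=2\mu/\sigma_1^2$, where $\mu$ is the natural death rate. If asymptomatic individuals transmit, the mean prevalence at time $t$ and the probability of an outbreak after time $t$ are both asymptotic to multiples of $t^{-\nu}$. If only symptomatic individuals transmit, the rates are $t^{-2\nu}$ and $t^{-1-2\nu}$. We give the constants in closed form in terms of the parameters and the invasion exponent. No positive moment of the prevalence decays exponentially, and moments of order above $1+\nu$ tend to infinity. No adapted isolation policy bounded away from complete isolation improves the exponent for late outbreaks. In the extinction example of Zhang et al., the expected total number of infections is infinite.

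## 1 Introduction

When an epidemic is predicted to die out, one wants to know how many cases are still to be expected and how long the risk of a new outbreak lasts. Compartment models with environmental noise are a standard setting for these questions. Starting from the deterministic model of Ottaviano et al. (2022), Zhang et al. (2024) introduced the following system for the susceptible, asymptomatic, infected and recovered classes:

$$
\begin{cases}
dS=[\Lambda-FS-\mu S+\gamma R]\,dt+\sigma_1S\,dB_1,\\
dA=[FS-m_AA]\,dt+\sigma_2A\,dB_2,\\
dI=[\alpha A-m_II]\,dt+\sigma_3I\,dB_3,\\
dR=[\delta_AA+\delta_II-(\gamma+\mu)R]\,dt+\sigma_4R\,dB_4,
\end{cases}
\qquad F=\frac{\beta_AA}{1+bA}+\frac{\beta_II}{1+bI}. \tag{1}
$$

Here $m_A=\alpha+\delta_A+\mu$, $m_I=\delta_I+\mu+d$, and the $B_i$ are independent Brownian motions. The rates are $\Lambda$ for recruitment, $\beta_A,\beta_I$ for transmission, $\alpha$ for symptom onset, $\delta_A,\delta_I$ for recovery, $\gamma$ for loss of immunity, and $\mu,d$ for natural and disease-induced death. The saturation coefficient is $b$.

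Write $Z=A+I$ for the prevalence. Theorem 2 of Zhang et al. gives $Z_t\to0$ almost surely, and its proof gives an exponential rate, if

$$
\max\{\beta_A,\beta_I\}\frac{\Lambda}{\mu}<\frac12\min\Big\{\mu+\delta_A+\frac{\sigma_2^2}{2},\ m_I+\frac{\sigma_3^2}{2}\Big\}. \tag{2}
$$

For related models, conditions like (2) have been replaced by the sharp condition that an invasion exponent $\lambda$ be negative (Dieu et al. 2016; Nguyen et al. 2020; Hening et al. 2025). General extinction theorems of this kind are due to Földes and Stacy (2024) and Nguyen and Nguyen (2026). These results describe the exponential rate along sample paths. To our knowledge, they leave two quantities undetermined: (i) the mean prevalence $\mathbb EZ_t$, and (ii) the tail of the time of the last outbreak of size $\eta>0$,

$$T_\eta=\sup\{t\ge0:Z_t\ge\eta\},\qquad \sup\emptyset=0.$$

For linear equations with constant coefficients, almost sure exponential stability implies exponential decay of small moments (Khasminskii 2012). One might expect the same for (1). We show that it fails whenever $\sigma_1>0$ and $\lambda<0$, and we find the exact asymptotics. With $\nu=2\mu/\sigma_1^2$, the orders are as follows.

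| | $\beta_A>0$ | $\beta_A=0$ |
|---|---|---|
| $\mathbb EZ_t$ (Theorem 1) | $t^{-\nu}$ | $t^{-2\nu}$ |
| $\mathbb P(T_\eta\ge t)$ (Theorem 2) | $t^{-\nu}$ | $t^{-1-2\nu}$ |

The exponents are set by $\sigma_1$, which does not appear in (2), and by $\mu$. They are the same however large the margin in (2) is. The leading constants do not depend on the initial value or on $\eta$.

The mechanism is simple. At time $t$, $\ln Z_t$ is typically close to $\lambda t$. When $S$ is large, $\ln Z$ grows at rate about $\beta_AS$, or $\sqrt{\alpha\beta_IS}$ if $\beta_A=0$. One excursion of $S$ to a height of order $t$, or $t^2$, therefore undoes all the earlier decay, and such an excursion is only polynomially unlikely.

This is an instance of the single-big-jump principle for heavy-tailed random walks (Veraverbeke 1977; Foss et al. 2007). We also use the product argument of Breiman (1965) and truncation in the manner of Fuk and Nagaev (1971). The random walk theorems do not apply directly here. The quantity $\ln Z$ is not an additive functional of an autonomous environment, since the epidemic feeds back on $S$. Moreover, the mean is determined by the nonlinear phase of the outbreak.

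Section 2 collects estimates on the disease-free dynamics. Section 3 proves the two asymptotic formulas. Section 4 gives a lower bound for the model with vaccination and isolation. Section 5 evaluates the formulas on examples, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\Lambda,\mu,\alpha,\beta_I,\sigma_1$ are positive and the other parameters are nonnegative. The initial value is a fixed point of $(0,\infty)^4$, so (1) has a unique global positive solution. Put $N=S+A+I+R$, $\bar\beta=\beta_A+\beta_I$, and

$$
(k,g)=\begin{cases}(1,\ \beta_A),&\beta_A>0,\\ (2,\ \sqrt{\alpha\beta_I}),&\beta_A=0,\end{cases}
\qquad \nu=\frac{2\mu}{\sigma_1^2},\quad \theta=\frac{2\Lambda}{\sigma_1^2},\quad \chi=k(1+\nu).
$$

The letters $c,C$ denote positive constants that may change from line to line and never depend on $t$. We use two classical results. In the first, $\Gamma_a$ is a gamma variable with shape $a$ and scale 1.

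**Lemma 1.** (i) (Dufresne 1990.) *If $B$ is a Brownian motion and $s,m>0$, then $\int_0^\infty e^{sB_r-mr}dr$ has the law of $2/(s^2\Gamma_{2m/s^2})$.*

(ii) (Kingman 1973.) *If $(f_{m,n})$ is an integrable subadditive array, stationary under an ergodic shift, and $\mathbb Ef_{0,n}\ge-Cn$, then $f_{0,n}/n$ converges to a constant almost surely and in $L^1$.*

Extend the Brownian motions to negative times, and let $\mathcal F_s$ be generated by their increments before $s$. Define

$$
W_r=\sigma_1B_1(r)-\Big(\mu+\frac{\sigma_1^2}2\Big)r,\qquad X^{[s]}_r=\Lambda\int_s^re^{W_r-W_v}dv,\qquad X=X^{[-\infty]},\qquad Y=X^{1/k}.
$$

Then $X$ is the stationary solution of $dX=(\Lambda-\mu X)dt+\sigma_1X\,dB_1$. As a stationary one-dimensional diffusion, it is reversible. By Lemma 1(i), $X_0$ has the law of $\theta/\Gamma_{1+\nu}$. Also

$$X_r=X_se^{W_r-W_s}+X_r^{[s]},$$

and $X^{[s]}$ is independent of $\mathcal F_s$.

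For a stopping time $s\le r$, Itô's formula gives

$$
\mathbb E[N_r|\mathcal F_s]\le\frac\Lambda\mu+\Big(N_s-\frac\Lambda\mu\Big)e^{-\mu(r-s)},\qquad
\mathbb E[(1+N_r)^2|\mathcal F_s]\le e^{C(r-s)}(1+N_s)^2. \tag{3}
$$

Both bounds hold for $X$, the first with equality. Itô's formula also gives $\sup_r\mathbb E(N_r+X_r)^{1+\epsilon_0}<\infty$ when $0<\epsilon_0\max_i\sigma_i^2<2\mu$.

Call a quantity *negligible* if it is $O(t^{-n})$ for every $n$ as $t\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Our bounds of this kind are uniform, so polynomially many such events may be intersected. By Hölder's inequality, their complements contribute negligibly to $\mathbb E(N_r+X_r)$.

For a locally bounded function $x\ge0$, let $\Phi^x(s,r)$ be the fundamental matrix of

$$
dv_1=[x(\beta_Av_1+\beta_Iv_2)-m_Av_1]dt+\sigma_2v_1dB_2,\qquad dv_2=[\alpha v_1-m_Iv_2]dt+\sigma_3v_2dB_3. \tag{4}
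$$

Dividing each component by its stochastic exponential turns (4) into a cooperative ordinary differential equation. Hence $\Phi^x$ is defined pathwise, is nonnegative, and increases with $x$. We use the $\ell^1$ operator norm. The pair $(A,I)$ solves (4) with $x=\xi$, where

$$\xi=\frac{SF}{\beta_AA+\beta_II}\in\Big[\frac S{1+bZ},\,S\Big].$$

**Lemma 2.** *For $q>0$, $r^{-1}\ln\|\Phi^{qX}(0,r)\|$ converges almost surely and in $L^1$ to a constant $\lambda(q)$, which is continuous in $q$. The invasion exponent $\lambda:=\lambda(1)$ is negative if (2) holds.*

*Proof.* For a nonzero nonnegative solution of (4) with $x=qX$, the process $\ln(v_1+v_2)$ has bounded diffusion coefficients and drift between $-C$ and $q\bar\beta X$. This gives the hypotheses of Lemma 1(ii) and controls the times between integers.

The entries of $\Phi^{qX}$ are power series in $q$ with nonnegative coefficients. So $\lambda(q)$ is a finite convex function of $\ln q$, and is therefore continuous.

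For $q=1$, the computation of Zhang et al. bounds the drift by $\max\{\beta_A,\beta_I\}X$ minus the right side of (2). Since $\mathbb EX_0=\Lambda/\mu$, the last assertion follows. ∎

Put $U=|S-X|+R$. The process $e^{-W}(S-X)$ is continuously differentiable, with derivative $e^{-W}(\gamma R-FS)$. Therefore

$$dU\le[-\mu U+C(1+S)Z]\,dt+d(\text{local martingale}). \tag{5}$$

**Lemma 3.** *Fix $\rho\in(0,1)$ and put $\ell=t^\rho$.*

(i) *W.o.p., $\ell^{-1/2}\le X\le e^\ell$ on $[0,3t]$. For each $s$, w.o.p., $X_r-X_r^{[s]}\le e^{-c\ell}$ for all $r\ge s+\ell$.*

(ii) *For any interval $J$, $\mathbb P(\sup_JY>y)\le C(1+|J|)y^{-\chi}$. If $J,J'$ are at distance at least $\ell$ and $y,y'\ge2$, then up to a negligible term*
$$\mathbb P(\sup_JY>y,\ \sup_{J'}Y>y')\le C(1+|J|)(1+|J'|)(yy')^{-\chi}.$$

(iii) *W.o.p., every $r\in[\ell,3t]$ such that $Z\le e^{-\ell}$ on $[r-\ell,r]$ satisfies $U_r+|\xi_r/X_r-1|\le e^{-c\ell}$.*

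(iv) *There is a process $\vartheta$ lying between $1$ and $\xi/X$ such that, w.o.p., for all $0\le s\le r\le3t$ with $r-s\le3\ell$,*
$$\Big|\ln Z_r-\ln Z_s-g\int_s^r\vartheta_vY_v\,dv\Big|\le\ell^2.$$

*Proof.* Let $\omega$ be the oscillation of $W$ on $[n,n+1]$. On that interval, $X_ne^{-\omega}\le X\le(X_n+\Lambda)e^\omega$. The variable $e^\omega$ is independent of $X_n$ and has all moments, as does $1/X_n$. Also $\mathbb P(X_n>x)\le Cx^{-1-\nu}$. This proves the first assertions of (i) and (ii).

The second assertion of (i) is the maximal inequality for the martingale $X_se^{W_r-W_s+\mu(r-s)}$. For the second assertion of (ii), replace $X$ on the later interval by $X^{[s]}$, where $s$ is the right endpoint of the earlier one.

For (iii), fix an integer $n\ge0$ and stop at the first time after $n$ at which $Z>e^{-\ell}$. The means of $S$ and $U$ are bounded. By (5) and the maximal inequality, the stopped process $e^{\mu(r-n)}U_r$ exceeds $y$ on $[n,n+\ell]$ with probability at most $C(1+e^{(\mu-1)\ell})/y$. Take $y=e^{\mu(\ell-1)-c\ell}$ with $c=\min\{\mu,1\}/2$, and use $n=\lceil r-\ell\rceil$. This bounds $U_r$. The bound on $\xi_r/X_r$ follows from (i), after decreasing $c$.

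For (iv), let $V=gA+\beta_IX^{1-1/k}I$. If $k=1$, its drift is $g\xi V+O(V)$. If $k=2$, its drift is

$$gY\big[gA+(\xi/X)\beta_IYI\big]+O(1+1/X)V.$$

In both cases $d\ln V=[g\vartheta Y+O(1+1/X)]dt+dM$, where $d\langle M\rangle\le C\,dt$. By the exponential martingale inequality, the relevant increments of $M$ are at most $\ell$ in absolute value w.o.p. Since $|\ln V-\ln Z|\le C+|\ln X|$, part (i) finishes the proof. ∎

Part (iv) shows that the area under $Y$ governs the growth of the infection. For $p\in\{1/k,1\}$ define

$$
K_p(v)=\frac{\theta^p}{(1+\nu-p)\,\Gamma(1+\nu)\,\Gamma(\chi)}\Big(\frac{2k^2\theta^{1/k}}{\sigma_1^2\,v}\Big)^{\chi-kp}.
$$

**Lemma 4.** *Let $p\in\{1/k,1\}$ and $H=\int_0^rY_s\,ds$. As $v\to\infty$, uniformly for $r^{1+\chi}\le\sqrt v$,*

$$\mathbb P(H>v)\le C(1+r)^{1+\chi}v^{-\chi}=o(K_p(v)),\qquad \mathbb E[X_r^p;H>v]\le(1+o(1))K_p(v).$$

*If also $r\to\infty$, then $\mathbb E[X_r^p;H>v]\sim K_p(v)$.*

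*Proof.* The first bound follows from Lemma 3(ii) and $kp\ge1$. By reversibility, $X_r$ may be replaced by $X_0$ in the expectation. Put

$$D_r=\int_0^re^{W_s/k}ds,\qquad H'=\int_0^r(X_s^{[0]})^{1/k}ds\le H.$$

Both are independent of $X_0$, and $Y_0D_r\le H\le Y_0D_r+H'$. The density of $X_0$ gives

$$\mathbb E[X_0^p;X_0>x]\le\frac{\theta^{1+\nu}x^{p-1-\nu}}{(1+\nu-p)\Gamma(1+\nu)},$$

with asymptotic equality as $x\to\infty$. Since $\Gamma(kp)=1$, Lemma 1(i) gives

$$\mathbb ED_\infty^{\chi-kp}=(2k^2/\sigma_1^2)^{\chi-kp}/\Gamma(\chi).$$

Conditioning on $D_\infty$, we obtain for $0<\epsilon<1$

$$\mathbb E[X_0^p;H>v]\le K_p((1-\epsilon)v)+\mathbb EX_0^p\cdot\mathbb P(H>\epsilon v).$$

This proves the upper bound. For the lower bound, use $H\ge Y_0D_{r_0}$ with $r_0$ fixed, apply Fatou's lemma, and let $r_0\to\infty$. ∎

From now on, except in the proof of Lemma 7, we set

$$\rho=\frac1{4(1+\chi)},\qquad \ell=t^\rho,\qquad t_0=t-\ell,\qquad H_r=\int_{t_0}^rY_s\,ds.$$

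We call $[t_0,t]$ a *window* and $H_t$ its *area*. Tile $[1,\infty)$ by windows $[w_{j-1},w_j]$, where $w_0=1$ and $w_j-w_j^\rho=w_{j-1}$. Let $\mathcal H_j(z)$ be the event that the $j$th window has area greater than $zw_j$.

**Lemma 5.** *Fix $z>0$ and $M>1$, and let $j$ range over the windows contained in $[t,Mt]$. Then*

$$\mathbb P\Big(\bigcup_j\mathcal H_j(z)\Big)\sim\sum_j\mathbb P(\mathcal H_j(z))\sim\frac{K_{1/k}(zt)-K_{1/k}(zMt)}z.$$

*Proof.* We have the pathwise identity

$$(H_r-v)^+=\int_{t_0}^rY_s\mathbf 1_{\{H_s>v\}}\,ds. \tag{6}$$

By Lemma 4, $\mathbb E(H_t-zt)^+/(\ell K_{1/k}(t))\to z^{1-\chi}$. These functions of $z$ are convex, so their right derivatives converge too. Thus

$$\mathbb P(H_t>zt)\sim(\chi-1)\ell K_{1/k}(zt)/(zt).$$

Summing over the windows gives the second equivalence.

By (6) and Markov's inequality, an interval of length $\sqrt\ell$ has area above $zt/2$ with probability at most $C\sqrt\ell\,t^{-\chi}$. Let $i<j$. After time $w_i+\sqrt\ell$, Lemma 3(i) allows us to replace $X$ by $X^{[w_i]}\le X$, which is independent of $\mathcal H_i(z)$. Hence

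$$\mathbb P(\mathcal H_i(z)\cap\mathcal H_j(z))\le C(\ell t^{-\chi})^2+C\sqrt\ell\,t^{-\chi}\mathbf 1_{\{j=i+1\}}.$$

There are $O(t/\ell)$ windows, so the sum over pairs is $o(t^{1-\chi})$. Bonferroni's inequality gives the first equivalence. ∎

## 3 Dynamical properties

Throughout this section we assume $\lambda<0$.

### 3.1 Pathwise extinction

The next lemma is of the same type as the extinction theorems cited in the introduction, and its proof follows their scheme of local stability and accessibility. We include it because we need the uniformity in part (i). Put $n_0=2(1+\Lambda/\mu)$.

**Lemma 6.** (i) *There are $c_0,p_0,L_0>0$ such that, for every initial value with $N_0\le n_0$,*
$$\mathbb P(Z_r\le e^{-c_0r}\text{ for all }r\ge L_0)\ge p_0.$$

(ii) *For every initial value, $r^{-1}\ln Z_r\to\lambda$ and $U_r\to0$ almost surely.*

*Proof.* Fix $c_1\in(0,|\lambda|)$. Let $(\bar S,\bar R)$ start from $(6n_0,6n_0)$ and solve the first and last equations of (1), with $F$ replaced by $0$ and both $A$ and $I$ replaced by $e^{-c_1r}$. As in (5), the drift of $\bar U=|\bar S-X|+\bar R$ is at most $-\mu\bar U+Ce^{-c_1r}$. By supermartingale convergence, $\bar U$ tends to zero exponentially. By Lemma 3(i) and the Borel–Cantelli lemma, $1/X_r=O(r)$. Hence $\bar S/X\to1$, and Lemma 2 gives

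$$\Theta:=\sup_re^{c_1r}\|\Phi^{\bar S}(0,r)\|<\infty\quad\text{a.s.}$$

Choose $\eta_0>0$ with $\mathbb P(\Theta\eta_0<1)\ge1/2$. Suppose that $N_0\le6n_0$ and $Z_0\le\eta_0$. Until $Z_r$ first reaches $e^{-c_1r}$, we have $R\le\bar R$ and $\xi\le S\le\bar S$, so $Z_r\le\Theta\eta_0e^{-c_1r}$. Thus, with probability at least $1/2$, it never does.

Now suppose only that $N_0\le n_0$. Choose $L$ with $6n_0e^{1-\mu L}\le\eta_0$, and put $M=6\bar\beta(n_0+\Lambda L)$. Let $\mathbb Q$ be the measure under which $B_1$ has drift $-M/\sigma_1$ on $[0,L]$. Under $\mathbb Q$, susceptibles have an extra death rate $M$, so

$$\mathbb E^{\mathbb Q}N_L\le n_0,\qquad M\,\mathbb E^{\mathbb Q}\!\int_0^LS\,dr\le n_0+\Lambda L.$$

Moreover, $Z_r\exp(\mu r-\bar\beta\int_0^rS)$ is a supermartingale. Three applications of Markov's inequality give $\mathbb Q(N_L\le6n_0,\ Z_L\le\eta_0)\ge1/2$. By Girsanov's theorem and the Cauchy–Schwarz inequality, this event has $\mathbb P$-probability at least $\frac14e^{-M^2L/\sigma_1^2}$. The Markov property now gives (i).

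By (3) and (i), the event $\{\limsup r^{-1}\ln Z_r<0\}$ has probability at least $p_0/2$ from every initial value. By Lévy's zero–one law it has probability one. On this event, $\int_0^\infty e^{cr}(1+S_r)Z_r\,dr<\infty$ for small $c$, because $\mathbb ES_r$ is bounded. Then (5) and the convergence theorem for nonnegative semimartingales show that $U$ decays exponentially. Hence $\xi/X\to1$.

For each $q>1$ we therefore have $X/q\le\xi\le qX$ after some integer time. At that time $(A,I)$ is strictly positive. So the lower and upper growth rates of $Z$ lie in $[\lambda(1/q),\lambda(q)]$. Let $q\downarrow1$. ∎

The last argument shows that $Z$ can decay exponentially only at the rate $\lambda$. The assumption $\lambda<0$ thus covers every case of almost sure exponential extinction.

**Remark.** Zhang et al. also state that $N$ is almost surely bounded and that $S_r\to\Lambda/\mu$ under (2). For $\sigma_1>0$ and $\lambda<0$, Lemma 6(ii) shows instead that $S$ approaches the unbounded stationary process $X$. We use neither statement.

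The next lemma shows that the decay can hardly be delayed without a large value of $Y$.

**Lemma 7.** *Fix $0<a<a'<1$ and $0<\epsilon<|\lambda|$. W.o.p., the following hold for every interval $[s,r]\subset[0,3t]$ on which $Y\le t^a$.*

(i) *If $r-s\ge t^{a'}$, then $\ln Z_r\le(\lambda+\epsilon)(r-s)$.*

(ii) *If $\ln Z\le-t^{a'}$ on $[s,s+t^{a'-a}]$, then $\ln Z_r\le-t^a$.*

*Proof.* In this proof, $\ell=t^{(a'-a)/6}$ and $L=t^a\ell^4$. Choose $q>1$ with $\lambda(q)<\lambda+\epsilon/4$.

*Step 1: a truncated linear system.* On $[n\ell,(n+1)\ell)$ put $x=q\min\{X^{[(n-1)\ell]},t^{ka}\}$. For a nonnegative solution of (4), the drift of $v_1+t^{(k-1)a}v_2$ is at most $Ct^a$ times its value. By the maximal inequality, w.o.p.,

$$\sup_{n\ell\le r\le(n+1)\ell}\ln\|\Phi^x(n\ell,r)\|\le h:=C\ell t^a$$

for all relevant $n$. Define

$$\zeta_n=\min\Big\{\big(\ln\|\Phi^x(n\ell,(n+1)\ell)\|-\lambda(q)\ell\big)^+,\ 2h\Big\}.$$

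W.o.p. the truncation at $2h$ is never active. The $\zeta_n$ with indices of the same parity are independent. Since $x\le qX$, the $L^1$ convergence in Lemma 2 gives $\mathbb E\zeta_n=o(\ell)$. Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{\zeta_n/(2h)}\le e^{\epsilon\ell/(8h)}$.

A sum of $m$ such independent variables therefore exceeds $m\epsilon\ell/4+2h\ell$ with probability at most $e^{-\ell}$. By submultiplicativity, w.o.p.,

$$\ln\|\Phi^x(n\ell,r)\|\le(\lambda+\epsilon/2)(r-n\ell)+t^a\ell^3\qquad(0\le n\ell\le r\le3t). \tag{7}$$

*Step 2: reaching a low prevalence.* Call $j$ a success if $Z\le e^{-c_0L/4}$ on $[(j+\frac12)L,(j+1)L]$. If $N_{jL}\le e^\ell$, then by (3), $N_{(j+1/4)L}\le n_0$ with conditional probability at least $1/2$. By Lemma 6(i), $j$ is then a success with conditional probability at least $p_0/2$.

W.o.p., $N_{jL}\le e^\ell$ for all $j\le3t$. Hence, w.o.p., any $\lceil\ell\rceil$ consecutive indices in this range include a success.

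*Step 3: staying there.* There is a multiple $s'$ of $\ell$ in $[s+\ell,s+2\ell L]$ such that $Z\le e^{-c_0L/4}$ on $[s'-\ell,s']$. In case (i) this follows from Step 2. In case (ii) it follows from the hypothesis, with $s'\le s+2\ell$, and we may assume $r\ge s'$.

After $s'$, and as long as $Z\le e^{-\ell}$ and $Y\le t^a$, Lemma 3(i) and (iii) give $\xi\le x$. At such times $v$, (7) yields

$$\ln Z_v\le-c_0L/4+t^a\ell^3+(\lambda+\epsilon/2)(v-s').$$

The right side is below both $-\ell$ and $-t^a$. By continuity, the bound holds up to time $r$. This proves (ii). It also proves (i), because $s'-s\le2\ell L=o(t^{a'})$. ∎

### 3.2 Late outbreaks

We now study a single window $[t_0,t]$. For $t^{3/4}\le v\le t^2$, define the event

$$\mathcal D(v)=\{\ln Z\le-gv-\ell^3\text{ on }[t_0-\ell,t_0]\}.$$

On this event, an area of $v$ is too small to restart the epidemic.

**Lemma 8.** *Let $r\in[t_0,t]$, $\mathcal B\in\mathcal F_{t_0}$ and $p\in\{1/k,1\}$.*

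(i) *W.o.p., on $\mathcal D(v)$, every $s\in[t_0,t]$ with $H_s\le v$ satisfies $\ln Z_s\le-g(v-H_s)-\ell$ and $U_s\le e^{-c\ell}$.*

(ii) *If $\mathcal B\subset\mathcal D(v)$, then up to a negligible term*
$$\mathbb E[N_r;H_r>v,\mathcal B]\le\mathbb E[1+X_r;H_r>v,\mathcal B].$$

(iii) *If $r\ge t_0+\sqrt\ell$, then*
$$\mathbb E[(1+X_r)^p;H_r>v,\mathcal B]\le C\,\mathbb P(\mathcal B)K_p(v)+Ct^{1/4}v^{-\chi}.$$

*Proof.* As long as $Z\le e^{-\ell}$ and $H\le v$, Lemma 3(iii) and (iv) give

$$\ln Z_s\le\ln Z_{t_0}+gH_s+2\ell^2<-g(v-H_s)-\ell.$$

Part (i) follows by continuity.

For (ii), let $\tau$ be the time at which $H$ reaches $v$. By (i), $N_\tau\le X_\tau+1$ w.o.p. on $\mathcal B\cap\{\tau<r\}$. Apply (3) at $\tau$ to both $N$ and $X$.

For (iii), put $m=t_0+\sqrt\ell/2$. By (3), Jensen's inequality and Lemma 4, the event $\{H_m>v/2\}$ contributes at most $Ct^{1/4}v^{-\chi}$. On the remaining event, Lemma 3(i) gives, w.o.p.,

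$$X_r\le X_r^{[t_0]}+1,\qquad \int_m^r(X_s^{[t_0]})^{1/k}ds>v/3.$$

The process $X^{[t_0]}$ is independent of $\mathcal B$ and at most $X$. So this event contributes at most $\mathbb P(\mathcal B)\,\mathbb E[(2+X_r)^p;H_r>v/3]$, up to a negligible term. Lemma 4 finishes the proof. ∎

The critical area is

$$u=|\lambda|t/g.$$

For $0<\epsilon\le1/8$, define

$$\mathcal T=\{|\ln Z+gu|\le\epsilon gu\text{ on }[t_0-\ell,t_0]\},\qquad \mathcal A_r=\{H_r>(1-2\epsilon)u\}.$$

By Lemma 6(ii), $\mathbb P(\mathcal T)\to1$. For large $t$ we have $\mathcal T\subset\mathcal D((1-2\epsilon)u)\subset\mathcal D(u/2)$. The next lemma shows that an area above $u$ almost always produces a full outbreak.

**Lemma 9.** *For every $\kappa>0$ there are $\epsilon\in(0,\min\{\kappa,1/8\}]$ and $C_*$ with the following property. For large $t$ and each $r\in[t_0+\sqrt\ell,t]$, there is an event $\mathcal G_r\subset\mathcal A_r\cap\mathcal T$ on which*

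$$\min\{A_r,I_r\}\ge u^k/C_*,\qquad X_r\le C_*u^k,\qquad (1-bF_r/\bar\beta)S_r\le C_*, \tag{8}$$

*and for $p\in\{1/k,1\}$,*

$$\mathbb E[X_r^p;\mathcal A_r\setminus\mathcal G_r]\le\kappa K_p(u),\qquad \mathbb E[N_r;(\mathcal A_r\cap\mathcal T)\setminus\mathcal G_r]\le\kappa K_1(u). \tag{9}$$

*Proof.* We obtain $\mathcal G_r$ by removing events from $\mathcal A_r$. The *cost* of an event is its largest contribution to an expectation in (9), divided by the corresponding $K_p(u)$. The exceptional events of Lemmas 3 and 8 cost $o(1)$. So does $\mathcal T^c$, by Lemma 8(iii).

*Step 1: early growth of the area.* Fix $r_0>0$, and put $s=r-r_0$ and $\mathcal O=\{H_s>u/2\}$. By (3), Jensen's inequality and Lemma 4,

$$\mathbb E[X_r^p;\mathcal O]\le e^{-p\mu r_0}\mathbb E[X_s^p;\mathcal O]+C\,\mathbb P(\mathcal O)\le(Ce^{-p\mu r_0}+o(1))K_p(u).$$

By Lemma 8(ii), the same bound with $p=1$ holds for $\mathbb E[N_r;\mathcal O\cap\mathcal T]$. Choose $r_0$ so that $\mathcal O$ costs at most $\kappa/4$, and remove it. Constants may now depend on $r_0$.

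*Step 2: large fluctuations.* Put $x=X_s+1$ and

$$\Xi=\max_i\sup_{s\le v\le r}|B_i(v)-B_i(s)|.$$

On the remaining event, Lemma 8(i) gives $x-2\le S_s\le N_s\le x$. Also $H_r-H_s\ge u/4$, which forces $xe^{C\Xi}\ge cu^k$. The variable $\Xi$ is independent of $\mathcal F_s$ and has Gaussian tails. Hence, for $Q\ge1$,

$$\mathbb P(\Xi>Q,\ xe^{C\Xi}\ge cu^k\mid\mathcal F_s)\le CQ^{-2}\min\{1,x/u^k\}^{4+2\nu}.$$

By the conditional Cauchy–Schwarz inequality and (3), the event $\{\Xi>Q\}$ contributes to (9) at most

$$CQ^{-1}\mathbb E\big[x^p\min\{1,x/u^k\}^{2+\nu}\big]\le CQ^{-1}K_p(u).$$

Similarly, $\{x>Qu^k\}$ contributes at most $C\,\mathbb E[x^p;x>Qu^k]\le CQ^{-\nu}K_p(u)$. Choose $Q$ so that these two events together cost at most $\kappa/4$, and remove them. Constants may now depend on $Q$. Neither $r_0$ nor $Q$ depends on $\epsilon$.

*Step 3: pathwise bounds.* We now have $\Xi\le Q$ and $cu^k\le x\le Cu^k$. With $(m_1,\dots,m_4)=(\mu,m_A,m_I,\gamma+\mu)$, put

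$$E_i(v)=\exp\{\sigma_i(B_i(v)-B_i(s))-(m_i+\sigma_i^2/2)(v-s)\}.$$

These functions lie between $c$ and $C$ on $[s,r]$. The variables $(\tilde S,\tilde A,\tilde I,\tilde R)=(S/E_1,A/E_2,I/E_3,R/E_4)$ satisfy

$$
\tilde S'=\frac{\Lambda+\gamma R}{E_1}-F\tilde S,\qquad \tilde A'=\frac{E_1}{E_2}F\tilde S,\qquad \tilde I'=\frac{\alpha A}{E_3},\qquad \tilde R'=\frac{\delta_AA+\delta_II}{E_4}. \tag{10}
$$

For a large constant $C_1$, the function $\tilde S+C_1\tilde A$ is nondecreasing. The function $C_1\tilde S+\tilde A+\tilde I+\tilde R$ has derivative at most $C(1+N)$. By Gronwall's inequality and the formula for $X$, on $[s,r]$ we have

$$cu^k\le S+A\le N\le Cu^k,\qquad cu^k\le X\le Cu^k. \tag{11}$$

In particular $N_r\le CX_r$. By Lemma 4, the event $\{H_r\le(1+4\epsilon)u\}$ therefore costs at most $C\epsilon+o(1)$. Choose $\epsilon$ so that this is at most $\kappa/4$, and remove this event too. What remains is $\mathcal G_r$, and (9) holds.

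*Step 4: the outbreak.* Work on $\mathcal G_r$, allowing constants to depend on $\epsilon$. Let $r_1<r_2$ be the times at which $H$ equals $(1+2\epsilon)u$ and $(1+3\epsilon)u$.

First, $Z\ge e^{-\ell}$ at some time in $[s,r_1]$. Otherwise $Z\le e^{-\ell}$ on $[t_0-\ell,r_1]$, and Lemma 3(iii) and (iv) would give $\ln Z_{r_1}\ge\epsilon gu-2\ell^2>0$.

Next, $Z\ge1$ at some time in $[s,r_2]$. Otherwise $F\le\bar\beta$ there, so (10) and (11) give $S\ge cu^k$ and $\vartheta\ge c$. Lemma 3(iv) would then give $\ln Z_{r_2}\ge-\ell+cu-\ell^2>0$.

Since $Y\le Cu$ and $H_r-H_{r_2}\ge\epsilon u$, we have $r-r_2\ge c$. Split $[r_2,r]$ into four equal parts, and recall that $\tilde A$ and $\tilde I$ are nondecreasing.

- After the first part, $I\ge c$ by (10), and hence $F\ge c$.
- Then $\tilde A'\ge cS\ge cu^k-C\tilde A$ by (11). So $A\ge cu^k$ after the second part.
- Consequently $I\ge cu^k$ after the third part.

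If $b>0$, it follows that $1-bF_r/\bar\beta\le Cu^{-k}$. If $b=0$, then $\tilde S'\le Cu^k-cu^k\tilde S$ on the last part, so $S_r\le C$. In both cases (8) holds. ∎

### 3.3 Extinction in mean

Define

$$t_*=\frac{2k^2g\,\theta^{1/k}}{\sigma_1^2|\lambda|},\qquad \phi=\frac\gamma{\gamma+\mu}\cdot\frac{\delta_Am_I+\alpha\delta_I}{m_Am_I}<1.$$

The number $\phi$ is the probability that a newly infected individual becomes susceptible again. If $\beta_A>0$, then $t_*=4\Lambda\beta_A/(\sigma_1^4|\lambda|)$.

**Theorem 1.** *Suppose $\sigma_1>0$ and $\lambda<0$. For every positive initial value, as $t\to\infty$,*

$$
\mathbb EA_t\sim\frac{\Lambda}{m_A(1-\phi+b\mu/\bar\beta)}\cdot\frac{(t_*/t)^{k\nu}}{\Gamma(1+\nu)\Gamma(\chi)},\qquad \mathbb EI_t\sim\frac\alpha{m_I}\,\mathbb EA_t. \tag{12}
$$

*For each $p>0$ there is $c>0$ such that $\mathbb E\min\{A_t,I_t\}^p\ge c\,t^{k(p-1-\nu)}$ for large $t$. The total number of infections $\int_0^\infty S_tF_t\,dt$ is almost surely finite, but its mean is finite if and only if $k\nu>1$.*

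*Proof.* Put $G_t=X_t-(1-bF_t/\bar\beta)S_t$. This quantity is close to $0$ before an outbreak and close to $X_t$ during one. It satisfies

$$|G_t|\le X_t+N_t,\qquad |G_t|\le U_t+bN_tZ_t.$$

We first show that

$$\mathbb EG_t\sim K_1(u)=\frac\Lambda\mu\cdot\frac{(t_*/t)^{k\nu}}{\Gamma(1+\nu)\Gamma(\chi)}. \tag{13}$$

Note that $t^{1-\chi}=O(K_1(u))$.

*Step 1: typical histories.* Fix a small $\kappa>0$ and apply Lemma 9 with $r=t$. By Lemma 8(i), the contribution of $\mathcal T\setminus\mathcal A_t$ to $\mathbb E|G_t|$ is negligible. By (9), that of $(\mathcal T\cap\mathcal A_t)\setminus\mathcal G_t$ is at most $2\kappa K_1(u)$. On $\mathcal G_t$ we have $|G_t-X_t|\le C_*$. Lemma 4 and (9) give

$$\mathbb P(\mathcal G_t)=o(K_1(u)),\qquad \mathbb E[X_t;\mathcal G_t]=(1+O(\kappa)+o(1))K_1(u). \tag{14}$$

Hence $\mathbb E[G_t;\mathcal T]=(1+O(\kappa)+o(1))K_1(u)$.

*Step 2: atypical histories.* Put $\delta=1/(4\chi)$ and $v=t^{1-\delta}$. For any $a<1$, Lemma 7(i) shows that, w.o.p., $\mathcal D(u/2)$ can fail only if $Y>t^a$ somewhere in $[0,t]$. By Lemma 3(ii),

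$$\mathbb P(\mathcal D(u/2)^c)\le t^{1-\chi+o(1)}.$$

If $\mathcal D(v)$ fails, then so does $\mathcal D(u/2)$. In addition, by Lemma 7(i), w.o.p. $Y>v^a$ somewhere in $J=[t_0-Cv,t_0]$, where $C$ is large. The time at which $Y>t^a$ is either within distance $\ell$ of $J$ or farther away. Applying Lemma 3(ii) in the two cases gives

$$\mathbb P(\mathcal D(v)^c)\le t^{1-\delta-\chi+o(1)}+t^{(2-\delta)(1-\chi)+o(1)}=o(t^{1-\chi}).$$

Now split $\mathcal T^c$ into three events of $\mathcal F_{t_0}$. Using Lemma 8 on the first two and (3) on the third, we obtain

$$
\begin{aligned}
\mathbb E[|G_t|;\mathcal D(u/2)\setminus\mathcal T]&\le C\,\mathbb P(\mathcal T^c)K_1(u)+Ct^{1/4-\chi},\\
\mathbb E[|G_t|;\mathcal D(v)\setminus\mathcal D(u/2)]&\le t^{1-\chi+o(1)}v^{-k\nu}+Ct^{1/2-\chi},\\
\mathbb E[|G_t|;\mathcal D(v)^c]&\le C\,\mathbb P(\mathcal D(v)^c)+Ce^{-\mu\ell}.
\end{aligned}
$$

Each right side is $o(K_1(u))$. Since $\kappa$ is arbitrary, (13) follows.

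*Step 3: the equations for the means.* Put $j=\mathbb E[SF]$, $y=\mathbb E[X-S]$ and $f=\mathbb EG$, and write $\hat A,\hat I,\hat R$ for the other means. The supremum of $N$ over a bounded interval has all moments, so we may take expectations in (1):

$$
\begin{gathered}
y'=j-\mu y-\gamma\hat R,\qquad \hat A'=j-m_A\hat A,\qquad \hat I'=\alpha\hat A-m_I\hat I,\\
\hat R'=\delta_A\hat A+\delta_I\hat I-(\gamma+\mu)\hat R,\qquad y+bj/\bar\beta=f.
\end{gathered} \tag{15}
$$

If $b>0$, eliminate $j$ and put $\mathbf z=(-y,\hat A,\hat I,\hat R)$. If $b=0$, then $y=f$, and we put $\mathbf z=(\hat A-y,\hat I,\hat R)$. In both cases $\mathbf z'=\mathbf M\mathbf z+f\mathbf e$ for a constant vector $\mathbf e$. The matrix $\mathbf M$ has nonnegative off-diagonal entries and column sums at most $-\mu$, so $\|e^{r\mathbf M}\|\le e^{-\mu r}$.

Since $f$ is asymptotic to a power of $t$, variation of constants gives $\mathbf z/f\to-\mathbf M^{-1}\mathbf e$. The limiting ratios therefore solve (15) with all derivatives set to zero. These static equations give

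$$\gamma\hat R=\phi m_A\hat A,\qquad \mu y=(1-\phi)m_A\hat A,\qquad \mu f=(1-\phi+b\mu/\bar\beta)m_A\hat A.$$

Together with (13), this proves (12).

*Step 4: moments and total infections.* By (8) and (14), $\mathbb P(\mathcal G_t)\ge cK_1(u)/u^k\ge ct^{-\chi}$. On $\mathcal G_t$ we have $\min\{A_t,I_t\}\ge ct^k$, which gives the moment bound.

Finally, $SF\le\bar\beta SZ$ is almost surely integrable, by Lemma 6(ii) and the boundedness of $\mathbb ES_t$. By (15),

$$\int_0^tj\,ds=\hat A_t-A_0+m_A\int_0^t\hat A\,ds.$$

By (12), this stays bounded exactly when $k\nu>1$. ∎

### 3.4 Time of the last outbreak

**Theorem 2.** *Suppose $\sigma_1>0$ and $\lambda<0$. For every positive initial value and every $\eta>0$, as $t\to\infty$,*

$$\mathbb P(T_\eta\ge t)\sim\frac{\sigma_1^2t_*}{2k(\chi-1)}\cdot\frac{(t_*/t)^{\chi-1}}{\Gamma(1+\nu)\Gamma(\chi)}. \tag{16}$$

*In particular, $\mathbb ET_\eta=\infty$ if and only if $\beta_A>0$ and $\sigma_1^2\ge2\mu$.*

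*Proof.* Put $z_0=|\lambda|/g$. The right side of (16) equals $\Psi(t):=K_{1/k}(z_0t)/z_0$.

*Lower bound.* Let $\mathcal N$ be the event that $Z<\eta$ on $[t_0,t]$. By (8), $\mathcal N$ is disjoint from every $\mathcal G_r$ for large $t$. We use (6), bounding the first $\sqrt\ell$ time units by Lemma 4 and the rest by (9):

$$\mathbb E[(H_t-u)^+;\mathcal N]\le(C\sqrt\ell+\kappa\ell)K_{1/k}(u).$$

Since $\kappa$ is arbitrary, Markov's inequality gives $\mathbb P(H_t>zt,\ \mathcal N)=o(\ell t^{-\chi})$ for each $z>z_0$. Summing over the windows in $[t,Mt]$ yields

$$\mathbb P(T_\eta\ge t)\ge\mathbb P\Big(\bigcup_j\mathcal H_j(z)\Big)-o(t^{1-\chi}).$$

Apply Lemma 5, and then let $z\downarrow z_0$ and $M\to\infty$.

*Upper bound.* Choose $a<1$ with $2a\chi>1+\chi$ and $\chi(1-a)<\rho/2$, and put $a'=(1+a)/2$. Call a time $s\in[0,3t]$ *high* if $Y_s>t^a$. By Lemma 3(ii):

- two high times more than $\sqrt\ell$ apart occur with probability $O(t^{2-2a\chi})$;
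- a high time within $2\sqrt\ell$ of some $w_j\in[t/2,3t]$ occurs with probability $O(t^{1-a\chi}/\sqrt\ell)$.

Both probabilities are $o(t^{1-\chi})$. Discard these events and the exceptional events of Lemmas 7 and 8.

Fix $0<z<z'<z_0$, and suppose that $Z_r\ge\eta$ for some $r\in[t,2t]$. By Lemma 7(i), there is a high time in $[r-t^{a'},r]$. All high times therefore lie in one window $[w_{j-1},w_j]$, with $w_{j-1}\le r$, and none lies in its last $2\sqrt\ell$ time units. There is no high time before this window, so Lemma 7(i) shows that its event $\mathcal D(z'w_j)$ holds.

Suppose that $\mathcal H_j(z)$ fails. Then Lemma 8(i) gives $\ln Z\le-g(z'-z)w_j$ throughout the window, so $r>w_j$. Since $t^{a'-a}\le\sqrt\ell$, Lemma 7(ii) applies with $s=w_j-\sqrt\ell$. It gives $Z_r<\eta$, a contradiction.

Hence $\mathcal H_j(z)$ holds for some window in $[t-o(t),2t+o(t)]$. Applying Lemma 5 and letting $z\uparrow z_0$, we obtain

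$$\mathbb P\Big(\sup_{[t,2t]}Z\ge\eta\Big)\le(1+o(1))\big(\Psi(t)-\Psi(2t)\big).$$

Summing over the intervals $[2^nt,2^{n+1}t]$ proves (16). The mean of $T_\eta$ is infinite exactly when $\chi\le2$, which gives the last assertion. ∎

## 4 Stochastic control

Zhang et al. add two controls to (1). Vaccination moves individuals from $S$ to $R$ at rate $u_1S$, and isolation replaces $F$ by $(1-u_2)F$. We allow all progressively measurable controls with

$$0\le u_1\le\bar u_1,\qquad 0\le u_2\le\bar u_2<1.$$

In particular, a policy may observe the whole state and react to an excursion of $S$. The next result needs no assumption on $\lambda$.

**Theorem 3.** *Suppose $\sigma_1>0$. For every such policy, every positive initial value and every $\eta>0$,*

$$\liminf_{t\to\infty}\frac{\ln\mathbb P(T_\eta\ge t)}{\ln t}\ge1-k\Big(1+\frac{2(\mu+\bar u_1)}{\sigma_1^2}\Big).$$

*If $\bar u_1=0$ and the constant policy $u_2=\bar u_2$ makes the invasion exponent negative, then that policy attains the bound.*

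*Proof.* Fix $\eta'\in(0,\eta)$. Define $X',Y',\chi'$ and the windows as in Section 2, with $\mu$ replaced by $\mu+\bar u_1+\bar\beta\eta'$. The pair $(A,I)$ solves (4) with coefficient $(1-u_2)\xi$. The proof of Lemma 3(iv) applies unchanged to this coefficient and to $X'$. The process $\ln Z$ has drift at least $-C$ and bounded diffusion coefficients. So $\ln Z\ge-Ct$ on $[0,3t]$ w.o.p.

Suppose that $Z<\eta'$ on $[t,3t]$. By comparison, $S\ge(X')^{[t]}$ there. By Lemma 3(i), w.o.p. $(1-u_2)\xi\ge cX'$ on $[2t,3t]$, and hence $\vartheta\ge c$. By Lemma 3(iv), no window in $[2t,3t]$ can then have $Y'$-area above $zw_j$, where $z$ is a large constant. By Lemma 5, such a window exists with probability at least $ct^{1-\chi'}$. Thus

$$\tau=\inf\{s\ge t:Z_s\ge\eta'\}$$

is finite with probability at least $ct^{1-\chi'}$.

If $Z<\eta$ on $[\tau,\tau+2]$, then on that interval $S$ dominates the solution of

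$$d\underline S=[\Lambda-(\mu+\bar u_1+\bar\beta\eta)\underline S]\,dt+\sigma_1\underline S\,dB_1,\qquad \underline S_\tau=0.$$

Consider the event that $\underline S\ge M$ on $[\tau+1,\tau+2]$ and that $B_2,B_3$ oscillate by at most 1 on $[\tau,\tau+2]$. For each $M$, its conditional probability given $\mathcal F_\tau$ is a positive constant.

On this event, the controlled form of (10) gives $I\ge c$ on $[\tau+1,\tau+2]$, and then $A_{\tau+2}\ge cM$, with $c$ independent of $M$. For large $M$ this contradicts $Z<\eta$. Therefore $\mathbb P(T_\eta\ge t)\ge ct^{1-\chi'}$. Letting $\eta'\downarrow0$ proves the bound.

The last assertion is Theorem 2 with $\beta_A$ and $\beta_I$ multiplied by $1-\bar u_2$. ∎

## 5 Numerical examples

The numbers below are evaluations of (12) and (16), not simulations.

**Example 1.** Zhang et al. illustrate extinction in their Example 4, with

$$
\begin{gathered}
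\Lambda=12,\quad \mu=2\times10^{-4},\quad b=3.1124\times10^{-7},\quad \beta_A=5.0936\times10^{-7},\quad \beta_I=5.0725\times10^{-7},\\
\alpha=0.01,\quad \gamma=0.2,\quad \delta_A=0.4722,\quad \delta_I=0.9259,\quad d=0.0027,\\
(\sigma_1,\sigma_2,\sigma_3,\sigma_4)=(0.02,\,0.7,\,0.8,\,0.3).
\end{gathered}
$$

Condition (2) holds, and the proof of Lemma 2 gives $\lambda<-0.32$. The first equation of (4) gives $\lambda\ge\beta_A\Lambda/\mu-m_A-\sigma_2^2/2>-0.70$. Here $k=1$ and $\nu=1$ exactly. With the constants rounded,

$$\mathbb EA_t\sim\frac{2.5\times10^6}{|\lambda|\,t},\qquad \mathbb P(T_\eta\ge t)\sim\frac{4.7}{\lambda^2\,t}.$$

Almost every path eventually has $Z_t\le e^{-0.32t}$. Yet the expected total number of infections and the expected time of the last outbreak are both infinite.

**Example 2.** Keep the parameters of Example 1 but take $\sigma_1=0.05$. Condition (2) is unchanged, and $\nu=0.16$. The mean prevalence now decays like $t^{-0.16}$, while $\mathbb EI_t^2\ge ct^{0.84}\to\infty$.

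**Example 3.** Keep the parameters of Example 1 but take $\beta_A=0$. Then $\mathbb EZ_t$ has order $t^{-2}$ and $\mathbb P(T_\eta\ge t)$ has order $t^{-3}$, so both expectations in Example 1 become finite. They are infinite for every $\beta_A\in(0,5.0936\times10^{-7}]$, however small.

## 6 Conclusion

When $\sigma_1>0$, the almost sure exponential extinction of model (1) cannot be strengthened to exponential decay of any positive moment, or to an exponential tail for the last outbreak. Throughout the regime $\lambda<0$, Theorems 1 and 2 give the true rates for the mean and the last outbreak, with their constants. The exponents depend only on $2\mu/\sigma_1^2$ and on whether asymptomatic individuals transmit. Saturation lowers the constant in the mean prevalence but leaves the asymptotic outbreak probability unchanged. Isolation bounded away from complete isolation cannot improve the outbreak exponent, even with feedback.

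These results have two limits of scope. They are asymptotic, and we have not estimated when the power laws become accurate. They also concern the diffusion model, in which an exponentially small prevalence can recover, whereas in a finite population without imported cases the infection would reach zero. The critical case $\lambda=0$ and the sharpness of Theorem 3 under vaccination are not treated here.
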